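# Errorless Estimation of Local Triadic Coefficients: A Barrier for Clustering and an Almost-Linear Algorithm for Closure

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local clustering coefficient and the local closure coefficient measure how often paths of length two close into triangles. Their averages over buckets of nodes are estimated by sampling, so the reported intervals can be wrong. We ask whether the failure probability can be removed at a cost close to that of reading the graph.

For clustering we prove a barrier. Suppose that the average over all nodes of an $m$-edge graph can be estimated to a sufficiently small constant error, without ever failing, in time $m\log^{O(1)}m$. Then some function in $\mathsf E^{\mathsf{NP}}$, with one input of $s$ bits and two of $O(\log s)$ bits, has simultaneous-message complexity $\Omega(s)$ for infinitely many $s$. To our knowledge, the best explicit bound in this setting has been $\Omega(\sqrt s)$ since the 1990s. A scaled statement holds for time $m^{1+\gamma}$ with $\gamma\le1/10$.

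For closure we give an algorithm. For every fixed $\gamma>0$, it deterministically estimates the coefficient of every node of any graph to additive error $\varepsilon$, in time $m^{1+\gamma}\varepsilon^{-O_\gamma(1)}$.

## 1 Introduction

Triangles are a basic sign of cohesion in a network. The *local clustering coefficient* [WS98] is the fraction of two-edge paths centered at a node that close into a triangle. The *local closure coefficient* [YBL19] is the same fraction for the paths that start at the node.

Sarpe and Gionis [SG25] call both of them *local triadic coefficients*. They study their averages over a given partition of the nodes, and ask for estimates together with rigorous intervals. Their algorithm scans the whole graph and then samples edges. Like wedge sampling [SW05, SPK14], it fails with some probability $\eta$.

For a single bucket and constant error, $O(m)$ wedge samples already give $\eta=2^{-m}$. It is natural to ask whether an algorithm that reads the whole graph can reach $\eta=0$ in about the same time. The simplest case is the following.

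> A graph is promised to have average local clustering coefficient at least a fixed constant. A constant number of random wedges is likely to reveal a triangle. Can one be found deterministically in near-linear time?

Our contributions are as follows.

- We show that a positive answer would break the square-root barrier for explicit lower bounds on simultaneous messages (Theorem 1). It would also give linear lower bounds for systematic data structures with non-adaptive probes (Corollary 2). Here "explicit" means $\mathsf E^{\mathsf{NP}}$, and the bounds hold for infinitely many lengths. The same conclusions follow from a near-linear Las Vegas estimator with small constant error.
- For the reduction, we construct probabilistically checkable proofs of quasi-linear length whose queries split into three independent coordinates (Corollary 1).
- We estimate all closure coefficients deterministically in time $m^{1+\gamma}\varepsilon^{-O_\gamma(1)}$, on every graph (Theorem 2). The algorithm also estimates the clustering coefficient of each node whose neighbors do not have much larger average degree than its own.

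Theorem 1 is a barrier: it does not show that a fast errorless algorithm is impossible. Theorem 2 is asymptotic, and its exponent of $1/\varepsilon$ is too large for practical use.

## 2 Preliminaries

Let $G=(V,E)$ be a simple undirected graph with $n$ nodes, $m$ edges and no isolated node. A node $v$ has neighborhood $\mathcal N_v$ and degree $d_v$, and $\Delta_v$ is the set of triangles containing it. A *wedge* is a path of length two. There are $|W^c_v|=\binom{d_v}2$ wedges centered at $v$ and $|W^h_v|=\sum_{u\in\mathcal N_v}(d_u-1)$ wedges headed at $v$.

**Definition 1.** The local clustering and closure coefficients of $v$ are
$$\alpha_v=\frac{|\Delta_v|}{|W^c_v|},\qquad \phi_v=\frac{2|\Delta_v|}{|W^h_v|},$$
with value $0$ when the denominator is $0$.

**Example 1.** Let $v$ have exactly two neighbors, which are adjacent and have degree $D$. Then $\alpha_v=1$ and $\phi_v=1/(D-1)$. Wedges whose ends have much larger degree than their center therefore matter for clustering, but hardly for closure.

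We study the problem of [SG25] with failure probability zero.

**Problem 1.** Given $G$, a partition $V_1,\dots,V_k$ of $V$, a coefficient $\psi\in\{\alpha,\phi\}$ and $\varepsilon\in(0,1)$, output $f_1,\dots,f_k$ such that, on every run,
$$\Big|f_j-\frac1{|V_j|}\sum_{v\in V_j}\psi_v\Big|\le\varepsilon\qquad\text{for all }j.$$

Graph algorithms run on a word RAM with $O(\log m)$-bit words. Logarithms are binary, and $\|\cdot\|$ denotes the Euclidean or spectral norm.

**Definition 2.** Let $F:\{0,1\}^s\times\{0,1\}^r\times\{0,1\}^r\to\{0,1\}$. A *simultaneous-message protocol* of cost $\ell$ consists of maps $\mu,\nu$ with values in $\{0,1\}^\ell$ and a *referee* $\mathrm{Ref}$ such that
$$F(x,i,j)=\mathrm{Ref}\big(i,j,\mu(x,i),\nu(x,j)\big)\qquad\text{for all }x,i,j.$$
The three maps are arbitrary. We write $\mathsf{SM}(F)$ for the least cost.

A family $(F_s)$ with $r\le s$ is in $\mathsf E^{\mathsf{NP}}$ if it is computable in time $2^{O(s)}$ with an $\mathsf{NP}$ oracle.

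By counting, most functions with $r=\lceil2\log s\rceil$ have $\mathsf{SM}(F)=\Omega(s)$. Explicit functions are known with cost $\Omega(\sqrt s)$ for $r=\log s$ [NW93, PRS97, BGKL03], and with cost $\Omega(r)$ [BNS92]. We know of no bound growing faster than $\sqrt s+r$, even for $\mathsf E^{\mathsf{NP}}$.

## 3 Methods

Sections 3.1 and 3.2 treat clustering. We write the proof of a nondeterministic computation as a three-dimensional table. If this table has a cheap protocol, its tests become the wedges of a graph that is smaller than the table. A fast errorless estimate on that graph then contradicts the time hierarchy theorem.

Sections 3.3 and 3.4 treat closure. All proofs are in Appendix A, and the published results they use are stated in Appendix B.

### 3.1 Constraint systems with rectangular queries

A *type* consists of a constant $q$, a finite set of *tags*, and a deterministic multitape Turing machine $\mathcal M$ with binary tapes, on which $0$ serves as the blank. The machine receives an integer $B$ and a tag on its first tape, and $q$ strings of $B$ bits on $q$ further tapes. On those $q$ tapes its heads stay within the first $B$ cells. It halts in $O(B\log^c(2B))$ steps, for a constant $c$.

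A *system* of this type with *symbol length* $B$ has a set $P$ of variables with values in $\{0,1\}^B$, and a set $R$ of constraints. A constraint $\rho$ has a tag $\tau(\rho)$ and reads variables $p_1(\rho),\dots,p_q(\rho)$. It is satisfied if $\mathcal M$ accepts their values. The *gap* of the system is the least fraction of violated constraints over all assignments.

The next lemma shortens the symbols by adding a coordinate. The queries in the new coordinate do not depend on the old constraint.

**Lemma 1.** For every type there are a new type and constants $q'$ and $\kappa>0$ with the following property. For all powers of two $B'\le B$, there are

- a power of two $H$ with $B/B'\le H\le (B/B')\log^{O(1)}(4B)$,
- maps $\iota_1,\dots,\iota_{q'}:[H]\to[H]$, and
- a map $\tau'$ from pairs (old tag, element of $[H]$) to new tags,

which transform any system $(P,R)$ of the old type and symbol length $B$ as follows.

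The new system has symbol length $B'$, variables $(P\sqcup R)\times[H]$ and constraints $R\times[H]$. Constraint $(\rho,y)$ has tag $\tau'(\tau(\rho),y)$ and reads
$$(p,\iota_a(y))\qquad\text{for all }p\in\{p_1(\rho),\dots,p_q(\rho),\rho\}\text{ and }a\le q'.$$
If the old system is satisfiable, so is the new one. The new gap is at least $\kappa$ times the old gap.

The maps can be tabulated in time $H\log^{O(1)}(4BH)$. The value $H$ may be replaced by any larger power of two.

Three applications give the systems we need.

**Corollary 1.** Let $U$ be a unary language in $\mathsf{NTIME}[2^s]$. There are constants $q,c_1$ and $\kappa>0$ such that the following holds for all large $s$, for $T=2^s$, and for every power of two $Q\le\sqrt T$. There is a system with Boolean variables $X\times[d]\times[d]$ and constraints $[N]\times[d]\times[d]$ such that:

1. $T/Q^2\le N\le|X|\le s^{c_1}T/Q^2$, and $d$ is a power of two with $Q\le d\le s^{c_1}Q$.
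2. Constraint $(v,i,j)$ reads the variables $(X_t(v),I_t(i),J_t(j))$ for $t=1,\dots,q$. Its predicate depends only on $i$, $j$ and a tag $\tau(v)$ from a fixed finite set.
3. If $1^s\in U$, the system is satisfiable. Otherwise its gap is at least $\kappa$.
4. After $(N+d)s^{O(1)}$ preprocessing time, each of these maps and predicates can be evaluated in time $s^{O(1)}$.

### 3.2 A barrier for the clustering coefficient

Fix such a system. Any maps $\mu,\nu,\mathrm{Ref}$ with $\ell$-bit messages define an assignment
$$\Pi(x,i,j)=\mathrm{Ref}\big(i,j,\mu(x,i),\nu(x,j)\big).$$
From these maps we build a tripartite graph $G_\Pi$.

- The *centers* are the elements of $[N]$.
- The *left nodes* are all tuples $(i,\tau,a_1,\dots,a_q)$, and the *right nodes* are all tuples $(j,b_1,\dots,b_q)$. Here $i,j\in[d]$, $\tau$ is a tag, and $a_t,b_t\in\{0,1\}^\ell$.
- For each $i$, center $v$ is joined to the left node with first entry $i$, tag $\tau(v)$ and $a_t=\mu(X_t(v),I_t(i))$.
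- For each $j$, center $v$ is joined to the right node with first entry $j$ and $b_t=\nu(X_t(v),J_t(j))$.
- A left node and a right node are joined if the predicate given by $(\tau,i,j)$ rejects the $q$ bits $\mathrm{Ref}(I_t(i),J_t(j),a_t,b_t)$.

Isolated nodes are discarded. Each center represents $d^2$ constraints with only $2d$ edges.

**Lemma 2.** Every triangle of $G_\Pi$ contains a center. For a center $v$, the number $|\Delta_v|$ equals the number of pairs $(i,j)$ for which $\Pi$ violates constraint $(v,i,j)$.

We can now state the main result.

**Theorem 1.** There are absolute constants $\varepsilon_0,c_0>0$ with the following property. Let $\gamma\in[0,1/10]$ be rational and let $a\ge0$. Suppose that a nondeterministic algorithm with running time $O(m^{1+\gamma}\log^a m)$

- accepts every triangle-free graph, and
- accepts no graph with $\frac1n\sum_v\alpha_v\ge\varepsilon_0$.

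Then there are $r=\gamma s+O(\log s)$ and a deterministic $2^{O(s)}$-time test on the truth tables of functions $F:\{0,1\}^s\times\{0,1\}^r\times\{0,1\}^r\to\{0,1\}$ such that, for infinitely many $s$, some function passes the test and every function that passes has
$$\mathsf{SM}(F)>c_0s.$$
In particular, a family in $\mathsf E^{\mathsf{NP}}$ satisfies this bound for infinitely many $s$.

The constant $c_0$ does not depend on $\gamma$. Algorithms for all $\gamma>0$ would therefore give bounds that exceed $r$ by arbitrarily large factors. For $\gamma=0$ the bound is $\Omega(s)$ with $r=O(\log s)$, which is optimal up to a constant.

**Corollary 2.** The conclusion of Theorem 1 holds if either of the following runs in time $O(m^{1+\gamma}\log^am)$:

1. a deterministic or Las Vegas algorithm for Problem 1 with $\psi=\alpha$, $k=1$ and $\varepsilon=\varepsilon_0/3$;
2. a deterministic algorithm that finds a triangle whenever $\frac1n\sum_v\alpha_v\ge\varepsilon_0$.

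If $\gamma=0$, there is then also a data-structure problem in $\mathsf E^{\mathsf{NP}}$ with $s+O(\log s)$ input bits and $s^{O(1)}$ queries that is hard in the following sense. For infinitely many $s$, the queries cannot be answered from $c_0s$ precomputed bits together with $c_0s$ input bits whose positions depend only on the query.

This is Valiant's common-bits model [V77]. The number of queries is polynomial rather than linear, so his circuit lower bounds do not follow.

The difficulty is one of explicit construction. There are $2^{O(m\log m)}$ graphs with $m$ edges. By Hoeffding's inequality and a union bound, one fixed string of coins makes $O(\varepsilon^{-2}m\log m)$ wedge samples accurate on all of them.

### 3.3 Deterministic signs

The triangles at $v$ correspond to the edges inside $\mathcal N_v$. For closure, we may count these edges with an error proportional to the total degree of $\mathcal N_v$. A spectral bound gives such a guarantee. We will repeatedly discard about half of the edges, using signs that make a signed matrix small in norm.

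Fix an integer $K\ge2$ and sign variables $\sigma_e\in\{\pm1\}$. A *term* $t$ has a row and a column in $\{0,\dots,K^L-1\}$, and a nonempty set $S_t$ of variables. Its value is $\sigma^t=\prod_{e\in S_t}\sigma_e$. A list of terms defines a matrix $M(\sigma)$, in which each entry is the sum of the values of the terms at that position. The list has

- *degree* $D$ if each row and each column holds at most $D$ terms;
- *overlap* $\beta$ if each $S_t$ meets the sets of at most $\beta$ terms, including $t$;
- *width* $K^j$ if the row and column of each term lie in a common interval $[zK^j,(z+1)K^j)$, with $z$ an integer.

Cauchy–Schwarz reduces the width at a small cost in size.

**Lemma 3.** Let a list have degree $D$, overlap $\beta$ and width $K^j$ with $j\ge1$. Let $g\le D/K$ be a positive integer. By sorting and pairing terms, one obtains a list with at most $g$ times as many terms, degree $gD$, overlap $4g\beta$ and width $K^{j-1}$. Its matrix $M'$ satisfies, for every $\sigma$,
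$$\Big(\frac{\|M(\sigma)\|}{D}\Big)^2\le\frac{2\beta}{g}+2\,\frac{\|M'(\sigma)\|}{gD}.$$

After $L$ steps the matrix is diagonal, and good signs can be chosen directly.

**Lemma 4.** For every $L$ there is a constant $c_L$ with the following property. Let $1/\delta\ge2$ be an integer and let $\Lambda=\lceil\delta^{-1}\log K\rceil^{c_L}$. Consider a list of $z$ terms, each with one variable, that has overlap $3$ and degree $D\ge K\Lambda$. Signs with $\|M(\sigma)\|\le\delta D$ can be found deterministically in time $z\Lambda\log^{O(1)}(zD)$.

### 3.4 The algorithm for the closure coefficient

Given $\gamma$ and $\varepsilon$, set
$$L=\lceil2/\gamma\rceil,\quad K=\lceil(4m)^{1/L}\rceil,\quad h=\lceil\log n\rceil+1,\quad \delta=1/\lceil16h/\varepsilon\rceil,\quad D=K\Lambda .$$

**Algorithm 1.**

1. Set $E'\gets E$ and $\mathcal S\gets\emptyset$.
2. For $t=0,\dots,h-1$:
   - (a) While some node $u$ has between $1$ and $D-1$ edges in $E'$, move these edges to $\mathcal S$, with weight $2^t$ and *owner* $u$.
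   - (b) At each node, split its edges in $E'$ into the fewest possible *chunks* of size at most $D$. Give each chunk $C$ two matrix indices, $C$ and $C^*$.
   - (c) For each $e\in E'$, lying in chunks $C_1$ and $C_2$, create terms with the single variable $\sigma_e$ at positions $(C_1,C_2)$, $(C_1^*,C_1^*)$ and $(C_2^*,C_2^*)$.
   - (d) Choose signs by Lemma 4, and delete the negative edges from $E'$.
3. For each node $v$, output the total weight $\widehat\Delta_v$ of the edges of $\mathcal S$ inside $\mathcal N_v$.

Step 3 is the edge-sampling estimator of [LSV22], which is the case $q=0$ of the family in [SG25]. Here it is applied to a sample chosen without randomness.

**Lemma 5.** Each node owns fewer than $D$ edges of $\mathcal S$. For every $Y\subseteq V$, the weight of $\mathcal S$ inside $Y$ differs from the number of edges of $G$ inside $Y$ by at most $\frac\varepsilon4\sum_{u\in Y}d_u$.

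**Theorem 2.** For every $\gamma>0$ there is a constant $c$ such that, on every graph, one can deterministically compute in $O(m^{1+\gamma}\varepsilon^{-c})$ time and memory numbers $\widehat\Delta_v$ with
$$\big|\widehat\Delta_v-|\Delta_v|\big|\le\tfrac\varepsilon2|W^h_v|\qquad\text{for every }v\in V.$$
Consequently:

1. every $\phi_v$ is obtained within $\varepsilon$, which solves Problem 1 for $\psi=\phi$ and every partition;
2. for $d_v\ge2$, the coefficient $\alpha_v$ is obtained within $\varepsilon(\bar d_v-1)/(d_v-1)$, where $\bar d_v$ is the average degree of the neighbors of $v$.

## 4 Related Work

**Clustering and closure coefficient algorithms.** Wedge sampling is developed in [SW05, SPK14], edge sampling in [LSV22, SG25], and one-pass estimation over degree buckets in [BS26]. All these methods may fail. Exact local counts take time $m^{2\omega/(\omega+1)+o(1)}$ [AYZ97], which is $m^{18/13+o(1)}$ with the recent bound $\omega\le9/4$ [O26]. The table compares running times at small constant error.

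| Method | Output | Can fail | Time |
|---|---|---|---|
| Wedge sampling | $k$ averages of $\alpha$ | yes | $O(m+k\log(k/\eta))$ |
| Exact counting | all $\alpha_v,\phi_v$ | no | $m^{18/13+o(1)}$ |
| Theorem 2 | all $\phi_v$ | no | $O(m^{1+\gamma})$ |

**Lower bounds from algorithms.** Theorem 1 follows the method of Williams [W13]. Abboud and Backurs [AB17] used it to obtain barriers for deterministic approximation of string problems.

Rectangular proofs were introduced by Bhangale, Harsha, Paradise and Tal [BHPT20], following Alman and Chen [AC19], and were extended in [RSW22]. Those constructions have two coordinates and share part of the randomness between them. We need three coordinates, two of which may be very short, but we do not need the smoothness obtained in [BHPT20].

Lemma 1 combines the division of a computation into blocks [HPV77] with composition by proofs of proximity [BGHSV06, DR06]. Running one tester with the same queries on many rows also appears in [DR06].

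**Deterministic sparsification.** The relation between triangles and neighborhood cuts appears in [GS12, YBL19]. Lemma 5 is an additive sparsification guarantee, close to that of [BST19]. Deterministic spectral sparsifiers are known in polynomial time [BSS12]. In almost-linear time they are known with approximation factor $n^{o(1)}$ [CGLNPS20], and with small error for dense graphs [LV26]. Theorem 2 needs small error at every density.

Small-norm signings were studied by Bilu and Linial [BL06]. The Cauchy–Schwarz step is familiar from refuting random formulas [CGL07]. The closed walks it produces resemble short cycle decompositions [CGPSSW18].

## 5 Conclusion

Edge sampling treats the two triadic coefficients in the same way, but they behave differently once failure is forbidden. All closure coefficients can be estimated deterministically in time $m^{1+\gamma}\varepsilon^{-O_\gamma(1)}$. Doing the same for a single average of clustering coefficients would prove communication lower bounds beyond those we know.

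It remains open whether closure admits deterministic time $m\log^{O(1)}m$ at constant error. It is also open whether a standard hardness assumption rules out fast errorless estimation of every individual clustering coefficient.

## A Missing Proofs

### Proof of Lemma 1

*Pages and records.* Choose a power of two $w=(B/B')\log^{O(1)}(4B)$ such that $B'w$ is at least $B$ and at least the running time of $\mathcal M$. Take $w$ large enough to hold the input on the first tape, and each of the fields below.

Divide every tape into *pages* of $w$ cells. Divide the run into $B'$ *phases* of $w$ steps, letting the machine idle after it halts. Pad each of the $q$ input strings to $B'$ pages. During a phase, each head stays in its starting page or in one of the two adjacent pages.

The *record* of a phase has a constant number $f$ of *fields*, each of $w$ bits:

- for each tape, those three pages at the start and at the end of the phase;
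- the *control* at the start and at the end, meaning the state and the offset of each head in its page;
- a *summary*, giving the page shift of each head (in $\{-1,0,1\}$) and whether the final state accepts.

A record is *valid* if its end fields and summary result from running $\mathcal M$ for $w$ steps on its start fields. Validity is decidable in time $w\log^{O(1)}w$.

A sequence of $B'$ *declared summaries* determines the page of each head at the start of each phase. It therefore determines $O(B')$ required equalities, which we call *links*:

- Each start page equals the latest earlier end copy of that page. If there is none, it equals the initial content of the page.
- Each start control equals the preceding end control, or the initial control in the first phase.
- Each summary field equals the declared summary.

One side of each link is a field. The other side is a field, an input page, or one of $O(1)$ *constant strings*. These are the blank page, the first page of the first tape, the initial control and the possible summaries. A multitape machine computes the links in time $O(B'\log^{O(1)}(2B'))$ by prefix sums and merge sort.

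By induction on the phases, valid records that satisfy all links are the records of the actual run.

*Encoding.* Let $\mathrm{Enc}:\{0,1\}^w\to\{0,1\}^{w'}$ be the code of Fact 2, with relative distance $\theta$. Apply Fact 1, with proximity parameter $\theta/(5f)$, to the language of pairs
$$\big(w,\ \mathrm{Enc}(u_1)\cdots\mathrm{Enc}(u_f)\big)\quad\text{such that }(u_1,\dots,u_f)\text{ is a valid record},$$
where $w$ is written in binary. This language is in nondeterministic quasi-linear time. Its verifier has $w\log^{O(1)}w$ random strings. After numbering the positions that it can query, its proofs also have length $w\log^{O(1)}w$.

For $p\in P\sqcup R$, view the values of $(p,1),\dots,(p,H)$ as the columns of a $B'\times H$ bit array. The intended contents are as follows.

- For $p\in P$, row $z$ begins with the encoding of page $z$ of the value of $p$.
- For $\rho\in R$, row $z$ describes phase $z$ of the run that checks $\rho$. It holds the encoded fields, a proof for the verifier, and the declared summary written unencoded in $O(1)$ fixed positions.

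Let $H$ be a power of two at least the length of such a row and at least the number of random strings.

*The new constraints.* By taking residues, a uniform $y\in[H]$ gives a uniform random string for the verifier and a uniform position $\xi\in[w']$. These two need not be independent.

The columns $\iota_a(y)$ are the verifier's queries, position $\xi$ of each encoded field or page, and the positions of the declared summary. They depend only on $y$. The new tag holds the truth table of the verifier's decision, and bit $\xi$ of the encoding of each constant string.

The new machine accepts if all of the following hold:

1. the verifier accepts in every row of the array of $\rho$;
2. the last declared summary is accepting;
3. the two encoded sides of every link agree at position $\xi$.

It reads $O(1)$ symbols of $B'$ bits and, using sorting, runs in time $O(B'\log^{O(1)}(2B'))$. Its program does not depend on $B$ or $B'$, so it defines a type. To tabulate the maps, we run the verifier on all its random strings, sort its queries, and encode the constant strings.

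*Completeness.* If the old system is satisfiable, the intended contents satisfy every new constraint.

*Soundness.* Take any assignment to the new variables. For $p\in P$, decode the first $w'$ bits of each row to a nearest codeword. Concatenate the resulting pages and keep the first $B$ bits. This defines an assignment to the old variables.

Suppose that fewer than a $\theta/5$ fraction of the constraints $(\rho,y)$ are violated, for some $\rho$. The declared summaries do not depend on $y$, so neither do the links, and the last summary is accepting.

In each row the verifier rejects with probability less than $1/2$. So there is a valid record for that row such that each stored field is within relative distance $\theta/5$ of its correct encoding. Also, the two stored sides of each link are within distance $\theta/5$ of each other. There are two cases.

- A link joins a field to a field or to a constant string. The two codewords are within distance $3\theta/5<\theta$, so they are equal.
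- A link joins a field $u$ to an input page. The stored page is within distance $2\theta/5<\theta/2$ of $\mathrm{Enc}(u)$, so it decodes to $u$.

All links therefore hold, and $\mathcal M$ accepts the decoded pages. It never reads beyond their first $B$ bits, so the decoded assignment satisfies $\rho$. The lemma follows with $\kappa=\theta/5$. ∎

### Proof of Corollary 1

Start with one constraint and $O(1)$ variables of length $T$, which hold the nondeterministic choices of a machine for $U$. The constraint recovers $s=\log T$ and simulates this machine. The system is satisfiable if $1^s\in U$, and has gap $1$ otherwise.

Apply Lemma 1 three times, with symbol lengths $T\to Q^2\to Q\to1$. Let $N$ be the first value of $H$, and enlarge the other two to a common value $d$.

After the first step, constraint $v\in[N]$ has a tag $\tau(v)$ and reads variables determined by $v$. After the second, constraint $(v,i)$ reads variables whose first part is determined by $v$ and whose last coordinate is determined by $i$. After the third, constraint $(v,i,j)$ reads variables $(p,\iota_a(j))$. Here $p$ is either a variable read by $(v,i)$ or the pair $(v,i)$ itself.

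In both cases the query has the form $(X_t(v),I_t(i),J_t(j))$, where $X$ is a disjoint union of $O(1)$ copies of $[N]$. The final tag is obtained from $\tau(v)$, $i$ and $j$ by two table lookups. The bounds on size, gap and time follow from Lemma 1. ∎

### Proof of Lemma 2

Each of the three parts is an independent set, so a triangle has one node in each. A center $v$ has exactly one left neighbor for each $i$ and one right neighbor for each $j$. For these two nodes,
$$\mathrm{Ref}(I_t(i),J_t(j),a_t,b_t)=\Pi(X_t(v),I_t(i),J_t(j))\qquad\text{for all }t.$$
They are therefore adjacent exactly when $\Pi$ violates $(v,i,j)$. ∎

### Proof of Theorem 1

Fix the language $U$ of Fact 3, and take $q,\kappa,c_1$ from Corollary 1. Set
$$\varepsilon_0=\kappa/4,\qquad c_0=1/(4q),\qquad \ell=\lfloor c_0s\rfloor,\qquad Q=2^{\lceil\gamma s\rceil+A\lceil\log s\rceil},$$
where the integer $A\ge 2c_1+1$ is chosen below.

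For large $s$ we have $Q\le\sqrt T$ and $|X|\le T$. Identify $X$ with a subset of $\{0,1\}^s$ and $[d]$ with $\{0,1\}^r$. Then $r=\gamma s+O(\log s)$.

A function *passes the test* if its restriction to $X\times[d]\times[d]$ satisfies every constraint. This can be checked in time $2^{O(s)}$. Some function passes exactly when $1^s\in U$.

Suppose the conclusion fails. Then for all large $s$ with $1^s\in U$, some passing function has a protocol of cost $\ell$. We decide $U$ as follows:

1. Guess the tables of $\mu$ and $\nu$ on $X\times[d]$, and the table of $\mathrm{Ref}$.
2. Build $G_\Pi$.
3. Run the assumed algorithm on $G_\Pi$, and accept if it accepts.

*Size of the graph.* We have $2^{q\ell}\le T^{1/4}$ and $d=T^{\gamma+o(1)}$. The number of left–right pairs is therefore at most
$$T^{1/2+2\gamma+o(1)}\le T^{0.7+o(1)},$$
and the same bound holds for the table of $\mathrm{Ref}$. On the other hand, $N\ge T/Q^2\ge T^{0.8-o(1)}$. For large $s$, at least half of the nodes are thus centers, and
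$$m\le 2dN+N\le 3s^{2c_1}T/Q\le 3s^{2c_1-A}\,T^{1-\gamma}\le T.$$

*Correctness.* If $1^s\in U$, some guess satisfies all constraints. By Lemma 2 its graph is triangle-free, so it is accepted.

If $1^s\notin U$, every guess violates at least $\kappa Nd^2$ constraints. Each center has degree $2d$, and $\binom{2d}2\le2d^2$. By Lemma 2, the clustering coefficients of the centers sum to at least $\kappa N/2$. There are at most $2N$ nodes, so the average is at least $\varepsilon_0$. No guess is accepted.

*Running time.* Steps 1 and 2 take time $|X|d\,s^{O(1)}$. Step 3 takes time $O(mT^\gamma s^a)$. By Fact 4, a nondeterministic Turing machine performs all three in time
$$O\big(T\,s^{c_2+a-A}\big),$$
where $c_2$ does not depend on $A$. Choosing $A\ge c_2+a+2$ puts $U$ in $\mathsf{NTIME}[2^s/s]$. This contradicts Fact 3.

Finally, let $F_s$ be the lexicographically first passing function, or zero if none passes. An $\mathsf{NP}$ oracle finds its table bit by bit in time $2^{O(s)}$. ∎

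### Proof of Corollary 2

In case 1, guess the coins, stop at twice the bound on the expected time, and accept if an estimate below $\varepsilon_0/2$ has been returned. In case 2, run the algorithm up to its time bound and accept unless it returns a triangle of the graph. Both procedures satisfy the hypothesis of Theorem 1.

For the last statement, let the input be $(x,j)$ and let query $i$ ask for $F_s(x,i,j)$. There are $2^r=s^{O(1)}$ queries. Given a data structure, let $\nu(x,j)$ be its precomputed bits, and let $\mu(x,i)$ be the bits of $x$ read by query $i$. The referee knows $j$, so this is a protocol of cost at most $c_0s$. ∎

### Proof of Lemma 3

The rows of the terms in one column lie in at most $K$ aligned intervals of length $K^{j-1}$. For each column and each such interval, split the terms into groups of size $g$, with at most one smaller group. A column then has at most $D/g+K\le2D/g$ groups.

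For each ordered pair $(t,t')$ in a common group with $S_t\cap S_{t'}=\emptyset$, create a new term at position $(\mathrm{row}(t),\mathrm{row}(t'))$ with set $S_t\cup S_{t'}$. The bounds on size, degree and width are immediate.

The set of a new term meets the sets of at most $2\beta$ old terms. Each old term occurs in at most $2g$ new terms. So the new list has overlap $4g\beta$.

For a unit vector $x$, Cauchy–Schwarz over the groups $\Gamma$ of each column gives
$$\|x^{\mathsf T}M\|^2\le\frac{2D}{g}\sum_\Gamma\Big(\sum_{t\in\Gamma}\sigma^tx_{\mathrm{row}(t)}\Big)^2=\frac{2D}g\big(x^{\mathsf T}M'x+x^{\mathsf T}M''x\big).$$
Here $M''$ collects the pairs in a common group whose sets intersect, including $t=t'$. It is symmetric, and its absolute row sums are at most $\beta D$. Hence $\|M''\|\le\beta D$. Dividing by $D^2$ proves the inequality. ∎

### Proof of Lemma 4

Start from $\delta_0=\delta$, $\beta_0=3$ and $D_0=D$, and define
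$$g_j=4\beta_j/\delta_j^2,\qquad \delta_{j+1}=\delta_j^2/4,\qquad \beta_{j+1}=4g_j\beta_j,\qquad D_{j+1}=g_jD_j.$$
For $j\le L$, the numbers $g_j$, $\beta_j$ and $1/\delta_j$ are integers of size $\delta^{-O_L(1)}$. Put $p=\lceil\log(K^L\beta_L)\rceil$. For large enough $c_L$, the value $\Lambda$ exceeds every $g_j$ and also $4p\beta_L^2/\delta_L^2$.

We can therefore apply Lemma 3 $L$ times, obtaining matrices $M_0=M,M_1,\dots,M_L$. If $\|M_{j+1}\|\le\delta_{j+1}D_{j+1}$, then
$$(\|M_j\|/D_j)^2\le\delta_j^2/2+\delta_j^2/2=\delta_j^2.$$
So it suffices to achieve $\|M_L\|\le\delta_LD_L$.

The matrix $M_L$ has width $1$, so it is diagonal. Greedily split the terms of each diagonal entry into at most $\beta_L$ classes, each with pairwise disjoint sets. There are at most $2^p$ classes in total.

Under uniform random signs, the sum $Z$ of a class is a sum of at most $D_L$ independent uniform signs. Hence $\mathbb E Z^{2p}\le(2pD_L)^p$. Fix the variables one at a time, never increasing the conditional expectation of $\sum_Z Z^{2p}$. At the end, every class satisfies $Z^{2p}\le2^p(2pD_L)^p$. Since $D_L\ge\Lambda$, this gives
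$$\|M_L\|\le2\beta_L\sqrt{pD_L}\le\delta_LD_L.$$

It remains to bound the time. At every stage, a class sum is a known integer plus one independent uniform sign for each term that still has an unfixed variable. Tabulate the first $2p$ moments of sums of uniform signs, by recursion on their number, up to the largest class size. Each conditional expectation then takes $O(p)$ operations on integers of $O(p\log D_L)$ bits.

Each final term has $2^L$ variables, so it causes at most $2^L$ such updates. There are at most $z\prod_jg_j$ final terms, and each conflicts with fewer than $\beta_L$ others. Enlarging $c_L$ gives the stated time. ∎

### Proof of Lemma 5

A node that becomes an owner loses all its remaining edges. It therefore does so only once, and owns fewer than $D$ edges.

Consider round $t$, and let $d'_u$ be the degree of $u$ in $E'$ after step (a). Each $d'_u$ is zero or at least $D$, so $u$ has at most $2d'_u/D$ chunks. The list in step (c) uses at most $4m\le K^L$ indices, and has degree $D$ and overlap $3$. Lemma 4 thus gives
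$$|x^{\mathsf T}Mx|\le\delta D\|x\|^2\qquad\text{for every }x.$$

Take $x$ to be the indicator of the starred indices of a node $u$, and then the indicator of the unstarred indices of the nodes in $Y$. This yields
$$\Big|\sum_{e\in E',\,e\ni u}\sigma_e\Big|\le2\delta d'_u,\qquad \Big|\sum_{e\in E',\,e\subseteq Y}\sigma_e\Big|\le2\delta\sum_{u\in Y}d'_u. \tag{1}$$

By the first bound, each round multiplies each degree by at most $(1+2\delta)/2$. Since $(1+2\delta)^h<2$, we have $2^td'_u\le2d_u$ in round $t$. After $h$ rounds every degree is below $1$, so $E'$ is empty.

Now track the weight of $\mathcal S$ inside $Y$, plus $2^t$ times the number of edges of $E'$ inside $Y$. Initially this is the number of edges of $G$ inside $Y$, and step (a) does not change it. Step (d), followed by the increment of $t$, changes it by
$$2^t\sum_{e\in E',\,e\subseteq Y}\sigma_e.$$
By (1), this change has absolute value at most $4\delta\sum_{u\in Y}d_u$. Summing over the $h$ rounds and using $4\delta h\le\varepsilon/4$ proves the lemma. ∎

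### Proof of Theorem 2

If $\varepsilon<1/m$, count the triangles exactly in time $O(m^2)$. Otherwise run Algorithm 1.

Let $Y$ be the set of neighbors of $v$ of degree at least $2$. The sets $Y$ and $\mathcal N_v$ contain the same edges, and there are $|\Delta_v|$ of them. Also $\sum_{u\in Y}d_u\le2|W^h_v|$. Lemma 5 gives the bound on $\widehat\Delta_v$. The two consequences follow on dividing by $|W_v^h|/2$ and by $\binom{d_v}2$, respectively.

Step 2 makes $h$ calls to Lemma 4, each with at most $3m$ terms. For step 3, mark $\mathcal N_v$ and scan the edges owned by its members. This takes $O(d_vD)$ time for node $v$, and $O(mD)$ in total.

Finally, $K=O(m^{\gamma/2})$ and $\Lambda=(\varepsilon^{-1}\log 4m)^{O_\gamma(1)}$. The total time and memory are therefore $O(m^{1+\gamma}\varepsilon^{-c})$. ∎

## B Auxiliary theoretical results

**Fact 1 (proofs of proximity [M09]).** Let $\mathcal L$ be a language of pairs $(x,u)$ in nondeterministic time $t=t(|x|+|u|)$, and let $\theta'>0$ be a constant. There is a verifier that reads $x$, uses $\log t+O(\log\log t)$ random bits, and makes $O(1)$ non-adaptive queries to the bits of $u$ and of a proof. It runs in time polynomial in $|x|$, $\log|u|$ and $\log t$.

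- If $(x,u)\in\mathcal L$, some proof is always accepted.
- If $u$ has relative distance more than $\theta'$ from $\{u':(x,u')\in\mathcal L\}$, every proof is rejected with probability at least $1/2$.

**Fact 2 (good codes; for example [J72], with fast polynomial evaluation and padding).** There is a constant $\theta\in(0,1)$ such that, for every $w$, there is a code $\{0,1\}^w\to\{0,1\}^{w'}$ of relative distance at least $\theta$. Its length $w'=O(w)$ is a power of two, and it can be encoded in time $w\log^{O(1)}w$.

**Fact 3 (nondeterministic time hierarchy [Z83]).** Some unary language is in $\mathsf{NTIME}[2^s]$ and not in $\mathsf{NTIME}[2^s/s]$.

**Fact 4 (simulation of random access [GS89]).** A nondeterministic RAM that runs in time $t$ with $O(\log t)$-bit words can be simulated by a nondeterministic multitape Turing machine in time $t\log^{O(1)}t$.
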